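# Multi-View GPLVM: The Exact Boundary Between Recovery and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view Gaussian process latent variable model (MV-GPLVM) infers one latent representation from several views, but how much data this requires has been studied mainly by experiment. We determine the requirement, with its exact constant, as the kernel lengthscale $\ell$ tends to zero. Each view contributes an explicit functional of its local spectral density, and the contributions add up to a local information $\mathcal I(x)$. In latent dimension $D$, the latent variables in a centered ball are recoverable up to one orthogonal map if $\mathcal I>D\log(1/\ell)$ there, even when the kernels are unknown. Wherever the inequality is reversed, the exact posterior collapses to the prior. This yields a closed form for the best attainable $R^2$. The results allow non-stationary views and arbitrarily large noise. For bounded noise, latent distances are recoverable in polynomial time down to the threshold.

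## 1 Introduction

Multi-view learning rests on the expectation that several weak views of an object can reveal what none reveals alone. The GPLVM [2] and its multi-view versions [3] express this by mapping one latent variable to each view through a Gaussian process.

Yang et al. [1] recently equipped this model with flexible spectral kernels, motivated in part by posterior collapse in neural decoders. Their experiments show that the $R^2$ between learned and true latents rises with the number of views, and that a misspecified kernel distorts the representation. Their theorems concern the kernel and its random feature approximation. This leaves a basic question: *when do the data determine the shared representation, and what is the price of not knowing the kernels?*

Existing theory does not settle this (Table 1). Li et al. [4] analyze collapse through the linear GPLVM. Whiteley et al. [5] prove consistency of spectral embeddings, without a sharp threshold. The closest threshold results concern Gaussian mixtures [6, 7, 8], whose latent space has no geometry to recover. Our contributions are as follows.

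- We find the exact boundary between recovery and posterior collapse, and the limit of the optimal $R^2$. The sample size, number of outputs and noise level may grow at very different rates.
- We attain the boundary with an estimator that never evaluates a kernel. The main step is a list-decoding argument that works even when individual pairs of observations are almost uncorrelated.
- For bounded noise, we recover latent distances in polynomial time at the threshold that would apply if the decoder itself were known.

**Table 1.** Related guarantees.

| Reference | Model | Guarantee |
|---|---|---|
| [1] | MV-GPLVM | kernel approximation; recovery is empirical |
| [5] | latent metric model | consistency |
| [6] | Gaussian mixture | threshold within a factor $\sqrt2$ |
| [7] | Gaussian mixture | exact noise threshold for learning the centers |
| [8] | Gaussian mixture | clustering threshold up to constants |
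| **This work** | MV-GPLVM | exact threshold and optimal $R^2$ |

## 2 Background

**Multi-View GPLVM.** Fix $D\ge2$ and $V\ge1$. The latents $x_1,\dots,x_N$ are i.i.d. $\mathcal N(0,\mathbf I_D)$, with density $p$. In view $v$ we observe, independently,
$$y_i^v\sim\mathcal N\big(f^v(x_i),\sigma^2\mathbf I_{M_v}\big).$$
The coordinates of the $f^v$ are independent centered Gaussian processes with continuous kernels $k_v$. Rescaling the views makes their noise levels equal. We write $M=\sum_vM_v$.

**Locally Stationary Kernels.** Fix a large constant $C_0$ and put $\bar\kappa(h)=C_0(1+|h|)^{-D-1}$. Let $\mathcal K$ consist of the real positive definite functions with
$$|\kappa|\le\bar\kappa,\qquad \kappa(0)\ge1/C_0,\qquad \kappa(0)-\kappa(h)\le C_0|h|^{1/C_0}.$$
This class is compact in $L^1\cap L^\infty$. The spectral density of $\kappa$ is $S(\omega)=\int\kappa(h)e^{-2\pi i\omega\cdot h}dh$.

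We assume that $k_v(x,x)=a_v$ is constant, that $|k_v(x,x+\ell h)|\le\bar\kappa(h)$, and that
$$|k_v(x',x'+\ell h)-\kappa_{v,x}(h)|\le C_0(|x-x'|+\ell)^{1/C_0}\tag{1}$$
for some $\kappa_{v,x}\in\mathcal K$ with $\kappa_{v,x}(0)=a_v$. The first view is stationary: $k_1(x,x+\ell h)=\kappa_1(h)$ with $\kappa_1\in\mathcal K$. These assumptions admit RBF, Matérn and spectral mixture views. They also admit Gibbs views of lengthscale $\ell u(x)$, with $u$ Lipschitz and bounded away from $0$ and $\infty$.

**Asymptotic Regime.** Put
$$n=\ell^{-D},\qquad L=\log n,\qquad \lambda=N/n.$$
Here $n$ is the order of the number of degrees of freedom of one output. We assume
$$\ell\to0,\qquad \lambda/L\to\infty,\qquad \sigma\ge1/C_0,\qquad M_v\ge M/C_0 .$$
The second condition ensures that, on bounded sets, the sample has no gaps of size comparable to $\ell$.

**Gaussian Mixtures.** Replacing $f$ by $n$ independent centers gives a Gaussian mixture. Romanov et al. [7] showed that Shannon's capacity governs the learning of its centers. For many clusters at high noise, Banks et al. [6] conjectured the exact threshold constant, and Even et al. [8] determined the order. For a fixed number of clusters, Miolane [9] gives a variational formula. In a GPLVM the centers form a correlated continuum, and a single false neighbor relation can ruin the recovered geometry.

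## 3 Methodology

We define the local information in §3.1, treat recovery in §3.2, and treat collapse in §3.3.

### 3.1 Local Information

Let $S_{v,x}$ be the spectral density of $\kappa_{v,x}$. With $\nu=\lambda p(x)$ the local sampling intensity, define
$$\mathcal I(x)=\sum_{v=1}^V\frac{M_v}{2}\left[\log\Big(1+\frac{a_v}{\sigma^2}\Big)-\frac1\nu\int\log\Big(1+\frac{\nu S_{v,x}(\omega)}{\sigma^2}\Big)d\omega\right].\tag{2}$$
The first term is the capacity of the view. The second is the cost per observation of learning its decoder.

Put $\psi(u)=u-\log(1+u)$ and $\mathcal E(\kappa,s)=s^{-1}\int\psi(sS)$. Uniformly on bounded sets (App. A),
$$\mathcal I(x)\sim\sum_v\frac{M_v}{2\sigma^2}\,\mathcal E(\kappa_{v,x},\nu/\sigma^2)\quad\text{if }\sigma\to\infty,\tag{3}$$
$$\mathcal I(x)\sim\sum_v\frac{M_v}2\log(1+a_v/\sigma^2)\quad\text{if }\lambda/\sigma^2\to\infty.\tag{4}$$

### 3.2 Recovery with Unknown Kernels

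**Theorem 1 (Recovery).** Fix $r>0$ and $\epsilon\in(0,1)$. Suppose that $\mathcal I(x)\ge(1+\epsilon)L$ for all $|x|\le r$. Then some estimator satisfies
$$\mathbb E\min_{O\in O(D)}\frac1N\sum_{i=1}^N\big|O\hat x_i-x_i\mathbf 1\{|x_i|\le r\}\big|^2\to0 .$$
Besides the data, it uses only $D,\ell,\sigma,r,\epsilon$ and $C_0$.

**Theorem 2 (Efficiency).** Suppose that $\sigma\le C_0$ and $\sum_v\frac{M_v}2\log(1+a_v/\sigma^2)\ge(1+\epsilon)L$. For every $\delta>0$, a polynomial-time algorithm that does not know the kernels outputs $\hat d_{ij}$ such that, for small $\ell$,
$$P\big(\,|\hat d_{ij}-\|x_i-x_j\||>\delta\big)\le\delta .$$
Here $\|\cdot\|$ is a norm determined by $\kappa_1$ and $C_0$. It is a multiple of the Euclidean norm if $\kappa_1$ is isotropic.

*Proof.* See Apps. B and C. ∎

Algorithm 1 is the core of the estimator when $\sigma\to\infty$. It searches for a patch of observations in which each group is well predicted by the groups before it. Adding an unrelated observation to a patch offers about $n$ choices, but passes the test with probability at most $n^{-1-\xi}$. Unrelated observations therefore become geometrically rarer toward the center of the patch.

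---

**Algorithm 1: Landmarks at high noise.**

**Input:** $Y,\ell,\sigma$, the margin $\xi=\epsilon/5$, and tuning constants $\mu,w,J,\zeta$.

1. Put $m=\lfloor\mu\min(\lambda,\sigma^2)\rfloor$, $B_j=\{\mathbf a\in\mathbb Z^D:|\mathbf a|_\infty\le jw\}$ and $\mathcal W=\{\mathbf b\in B_1:\mathbf b_1<0\}$. An *array* is a family $(A_{\mathbf a})_{\mathbf a\in B_{J+1}}$ of disjoint $m$-sets of indices. Write $\bar y_A^v$ for the mean of $y_i^v$ over $i\in A$.
2. Let $\Pi^v_{\mathbf a}$ project onto the span of $\{\bar y^v_{A_{\mathbf a+\mathbf b}}:\mathbf b\in\mathcal W\}$. Call the array *consistent* if
$$T_{\mathbf a}(y_i):=\sum_v\frac{|\Pi_{\mathbf a}^vy_i^v|^2}{2\sigma^2}\ge(1+3\xi)L\quad\text{for all }\mathbf a\in B_J,\ i\in A_{\mathbf a}.$$
The central sets $A_{\mathbf 0}$ of consistent arrays are the *candidates*.
3. Put $\hat\kappa(A,A')=\langle\bar y_A^1,\bar y_{A'}^1\rangle/M_1-\sigma^2|A\cap A'|/m^2$. A candidate is a *landmark* if $\hat\kappa(A,A)$ is within $3\zeta$ of its maximum over candidates.
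4. While some landmark contains at least $\sqrt\zeta\,m$ unassigned indices, assign them to it.

**Output:** the landmarks, $\hat\kappa$, and the assignment.

---

### 3.3 Posterior Collapse

**Theorem 3 (Collapse).** Let $\Gamma_1,\dots,\Gamma_b$ be fixed disjoint dyadic cubes on which $\mathcal I\le(1-\epsilon)L$. Put $U_i=j$ if $x_i\in\Gamma_j$, put $U_i=0$ otherwise, and let $\bar U_i=\mathbf 1\{U_i>0\}$. Then, even with known kernels, the conditional mutual information satisfies
$$I(U;Y\mid\bar U)=o(N).$$

*Proof.* See App. D. ∎

For an estimator $\hat X\in\mathbb R^{N\times D}$, let $P_{\hat X}$ project onto its column span. The share of latent variance that it explains is $R^2=\|P_{\hat X}X\|_F^2/(ND)$.

**Theorem 4 (Optimal $R^2$).** Suppose that $\mathcal I/L$ converges locally uniformly to a continuous function that exceeds $1$ for $|x|<r_*$ and is below $1$ for $|x|>r_*$, where $0\le r_*\le\infty$. Then
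$$\sup_{\hat X}\mathbb E R^2\to P(\chi^2_{D+2}\le r_*^2).$$

*Proof.* See App. D.3. ∎

## 4 Examples

### 4.1 Number of Views

For stationary views with $\lambda/\sigma^2\to0$, Eq. (3) becomes
$$\mathcal I(x)\sim\frac{\lambda p(x)}{4\sigma^4}\sum_vM_v\int S_v^2 .$$
The limit $\rho=\lim\mathcal I(0)/L$ is additive over views. For $D=2$, the optimal $R^2$ tends to $0$ if $\rho\le1$, and to
$$1-\frac{1+\log\rho}{\rho}\qquad\text{if }\rho>1.$$
Views that are useless separately can thus reveal a central ball of the latent space together, and the ball grows as views are added. Formally inserting a flat spectrum and a uniform prior gives the constant conjectured for mixtures in [6].

### 4.2 Expressive Kernels

Splitting a spectral density into $Q$ equal copies with disjoint supports changes $\mathcal E(\kappa,s)$ to $\mathcal E(\kappa,s/Q)$. This costs exactly a factor $Q$ in effective sample size, and not knowing the locations of the copies costs nothing further. A Gibbs view changes $\mathcal E(\kappa,s)$ to $\mathcal E(\kappa,s\,u(x)^D)$, so it contributes most where it varies slowly.

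## 5 Conclusion

For short lengthscales, latent recovery in the MV-GPLVM is decided by comparing Eq. (2) with $D\log(1/\ell)$. Above this level, unknown spectra and slowly varying non-stationarity are no obstacle. Below it, collapse is a property of the exact posterior, which no inference scheme can repair.

## A Notation Table

| Symbol | Description |
|---|---|
| $z_i=x_i/\ell$ | position in lengthscale units |
| $\mathbf K^v$, $\boldsymbol\Sigma^v=\mathbf K^v+\sigma^2\mathbf I$ | Gram and covariance matrices |
| $t_v=a_v/\sigma^2$ | signal-to-noise ratio |
| $q$ | density of $\bigotimes_v\mathcal N(0,(a_v+\sigma^2)\mathbf I_{M_v})$, the law of one observation |
| w.h.p. | with probability tending to one |

Constants may depend on fixed parameters and on tuning constants already chosen. All estimates are uniform over the admissible kernels, so we may argue along subsequences. We use standard Gaussian concentration inequalities from [17].

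Since $\psi(u)/u$ increases and $\psi(u)/u^2$ decreases, $\mathcal E$ increases in $s$ and $\mathcal E/s$ decreases. The ratio $\mathcal E/s$ extends to a positive continuous function on $\mathcal K\times[0,\infty)$, equal to $\frac12\int\kappa^2$ at $s=0$. As $s\to\infty$, $\mathcal E\uparrow\kappa(0)$, uniformly by Dini's theorem. Hence $\mathcal E\asymp\min(1,s)$.

The bracket in Eq. (2) equals $\mathcal E/\sigma^2-\psi(t_v)$. This gives Eqs. (3) and (4), and shows that on bounded sets
$$\mathcal I\asymp M\min(\lambda,\sigma^2)/\sigma^4.\tag{5}$$

## B Construction of Landmarks

### B.1 Designs and Charts

A deterministic design $z_1,\dots,z_N$ is *regular* on a ball or cube $\Omega$ of volume $\asymp n$ if the following hold.

- **(D1)** $N\asymp\lambda n$, and every unit cube contains $O(\lambda)$ points.
- **(D2)** Each $z\in\Omega$ has an intensity $\nu_z\asymp\lambda$ and kernels $\kappa_{v,z}\in\mathcal K$. Within any fixed distance of $z$, uniformly, cubes $Q\subset\Omega$ of side $\asymp1$ contain $(1+o(1))\nu_z|Q|$ points, and $\mathbf K^v_{ij}=\kappa_{v,z}(z_i-z_j)+o(1)$.
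- **(D3)** With these intensities and kernels, Eq. (2) is at least $(1+4\xi)L$, for a fixed $\xi\in(0,1/5]$.
- **(D4)** $L\ll\lambda\le\sigma^2L^2$ and $M\min(\lambda,\sigma^2)\asymp\sigma^4L$.

A *chart* consists of landmarks $A$, symmetric numbers $\hat\kappa(A,A')$, and a partial assignment $i\mapsto A(i)$. It has *accuracy* $\zeta$ if there are centers $c(A)\in\mathbb R^D$, a defect set $Z\subset\mathbb R^D$ and a constant $R$ satisfying the conditions below. We write $h=c(A)-c(A')$, and $\Omega^-$ for the points farther than $R$ from the complement of $\Omega$.

- **(C1)** If $|h|>R$, then $\hat\kappa(A,A')\le\zeta$. If $c(A)\notin Z$, then $\hat\kappa(A,A')\le\kappa_1(h)_++\zeta$. If $c(A)\in\Omega^-\setminus Z$, then $\hat\kappa(A,A')\ge\kappa_1(h)-\zeta$.
- **(C2)** Every point of $\Omega^-\setminus Z$ is within $\zeta$ of a center.
- **(C3)** Inside any ball of radius $L$, the set $Z$ is covered by $R$ unit balls.
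- **(C4)** All but $\zeta N$ indices satisfy three conditions: $\operatorname{dist}(z_i,Z)>L$; $A(i)$ is defined if $z_i\in\Omega$; and $|z_i-c(A(i))|\le R$ if $A(i)$ is defined.

**Proposition 1.** For a regular design and any $\zeta>0$, a chart of accuracy $\zeta$ can be computed w.h.p. without knowing the kernels. If $\sigma\to\infty$, the assignment takes $o(N)$ values. If $\sigma$ is bounded, the running time is polynomial.

### B.2 Prediction from a Half-Space

The next lemma is a half-space version of the Yovits–Jackson formula [10]. Let $H=\{h:h_1<0\}$ and
$$F(g;\kappa,t)=\frac{\langle g,\kappa\rangle^2}{\|g\|_2^2+t\langle g,\kappa*g\rangle}.$$

**Lemma 1.** Given $\theta<1$ and $s_0$, there are finitely many $g\in C_c(H)$ such that, for every $\kappa\in\mathcal K$ and $0<t\le s_0$, one of them satisfies $F\ge\theta\,\mathcal E(\kappa,t)/t$.

*Proof.* By the Wiener–Lévy theorem, $\log(1+tS)=\hat u$ for a real even $u\in L^1$. The function $u$ is bounded because $\hat u\in L^1$. Put $u_-=u\mathbf 1_H$ and
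$$g=\sum_{j\ge1}(-1)^{j-1}u_-^{*j}/j!\in L^2(H).$$
Then $1-\hat g=e^{-\hat u_-}$, so $|1-\hat g|^2(1+tS)=1$. Consequently
$$t|1-\hat g|^2S+|\hat g|^2=2\operatorname{Re}\hat g .$$
For $j\ge2$ we have $\int\hat u_-^{\,j}=u_-^{*j}(0)=0$. The right side therefore integrates to $\int\hat u$. Using $\alpha^2/\beta\ge2\alpha-\beta$,
$$tF\ge\kappa(0)-\int|1-\hat g|^2S-\frac1t\int|\hat g|^2=\mathcal E(\kappa,t).$$
At $t=0$, the choice $g=\kappa\mathbf 1_H$ gives $F=\frac12\int\kappa^2$. Density of $C_c(H)$ and compactness of $\mathcal K\times[0,s_0]$ finish the proof. ∎

### B.3 The Candidates Form a Short List

In this subsection and the next, $\sigma\to\infty$. By (D4),
$$m\to\infty,\qquad\lambda=O(mL^2),\qquad Mm\asymp\sigma^4L,\qquad mL=O(M).$$

**Lemma 2.** Fix $\mu,w$ and $\delta>0$. For a sufficiently large constant $J$, there is a family $\mathcal F$ of at most $n^{\delta m}$ sets, determined by the design alone, that contains every candidate w.h.p.

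*Proof.* Choose $J$ with $(1+\xi)^{-J-1}|B_{J+1}|\le\delta/4$, and put $k=m|B_{J+1}|$. For an array, let $\Phi(z)=\sum_j\bar\kappa(z-z_j)^2$, summed over its $k$ indices. Call an index of the array *light* if $\Phi(z_i)\le\eta m$, and *heavy* otherwise. The constant $\eta$ is chosen in Step 2. Let $u_j$ count the light indices in the groups indexed by $B_j$.

**Step 1: Counting.** The suprema of $\Phi$ over unit lattice cubes sum to $O(k)$. The heavy indices therefore occupy $O(1)$ cubes. These cubes can be chosen in $N^{O(1)}=n^{o(m)}$ ways and contain $O(mL^2)$ points. So the heavy parts of all groups can be chosen in $n^{o(m)}$ ways.

A light part of size $u\le m$ can be chosen in $\binom Nu\le(N/m)^ue^m\le n^{u+o(m)}$ ways. Hence arrays have at most $n^{u+o(m)}$ restrictions to $B_j$, with light indices marked, for which $u_j=u$.

**Step 2: Light indices rarely pass.** For each $k$-set of indices, the whitened data in view $v$ form a standard Gaussian $k\times M_v$ matrix. Its norm exceeds $\sqrt k+\sqrt{M_v}+\sqrt{6kL}$ with probability at most $n^{-3k}$. There are at most $n^{2k}$ such sets. Thus, w.h.p., for all $v$ and all $k$-sparse vectors $\mathbf c$,
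$$\Big|\sum_i\mathbf c_iy_i^v\Big|^2\le C_1M\,\mathbf c^\top\boldsymbol\Sigma^v\mathbf c,\tag{6}$$
where $C_1$ does not depend on $\eta$.

Fix a marked restriction to $B_{j+1}$, and reveal its observations in order of increasing $\mathbf a_1$. Consider a light $i\in A_{\mathbf a}$ with $\mathbf a\in B_j$, and let $P$ be the indices revealed before it. Their observations determine $\Pi_{\mathbf a}^v$.

Given the past, $y_i^v$ is isotropic Gaussian with variance at most $\sigma^2+C_0$. Its mean $\hat y_i^v$ has coefficient vector $\mathbf c=(\boldsymbol\Sigma_{PP}^v)^{-1}\mathbf K^v_{Pi}$, and lightness gives $\mathbf c^\top\boldsymbol\Sigma^v\mathbf c\le\eta m/\sigma^2$. For small $\eta$, Eq. (6) therefore implies
$$\sum_v\frac{|\hat y_i^v|^2}{2\sigma^2}\le\frac{VC_1\eta Mm}{2\sigma^4}\le\frac{\xi^2L}9 .$$
This inequality depends only on the past. When it holds, passing the test requires $T_{\mathbf a}(y_i-\hat y_i)\ge(1+2\xi)L$, by the triangle inequality for $\sqrt{T_{\mathbf a}}$. The left side is conditionally dominated by $(\frac12+o(1))\chi^2_{V|\mathcal W|}$. So the conditional probability of passing is at most $n^{-1-\xi}$.

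The probability that Eq. (6) holds and all tests on $B_j$ pass is thus at most $n^{-(1+\xi)u_j}$.

**Step 3: Contraction.** By Steps 1 and 2 and a union bound, w.h.p. every consistent array satisfies
$$(1+\xi)u_j\le u_{j+1}+\xi\delta m/4\qquad(0\le j\le J).$$
Iteration gives $u_0\le\delta m/4+(1+\xi)^{-J-1}k\le\delta m/2$. Let $\mathcal F$ consist of the central sets of all arrays with $u_0\le\delta m/2$. Step 1 bounds its size. ∎

### B.4 Proof of Proposition 1 for $\sigma\to\infty$

Choose $\theta<1$ with $\theta^4(1+4\xi)\ge1+3\xi$. Choose $s_0$ with $\mathcal E(\kappa,s_0)\ge\theta\kappa(0)$ on $\mathcal K$, and take the filters of Lemma 1. Next take $\zeta$ small and put $\beta=\min(\zeta,(1-\theta)/2)$. Then take $\mu$ small, and then $w$ large.

**Step 1: Uniform concentration.** Let $k_v(A,A')$ be the average of $\mathbf K_{ij}^v$ over $A\times A'$. For fixed sets of sizes between $\beta m$ and $m$, the coordinates of their means have variance $O(\sigma^2/m)$. By Bernstein's inequality,
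$$\left|\frac{\langle\bar y_A^v,\bar y_{A'}^v\rangle}{M_v}-k_v(A,A')-\frac{\sigma^2|A\cap A'|}{|A||A'|}\right|\le\zeta\tag{7}$$
fails with probability at most $2e^{-cMm^2/\sigma^4}\le2n^{-c_1m}$. The constant $c_1$ does not depend on $J$.

Apply Lemma 2 with $\delta=c_1/3$. Only $n^{o(m)}$ sets of these sizes have diameter at most $1$. So w.h.p. Eq. (7) holds simultaneously for all pairs drawn from these sets and the candidates.

**Step 2: Candidates exist everywhere.** Fix $z\in\Omega^-$, with $R$ large. Put $t=\theta\min(\nu_z/\sigma^2,s_0)$, and define $\gamma$ by $m=\gamma^D\sigma^2t$. Then $\gamma^D\asymp\mu$. For $\mathbf a\in B_{J+1}$, let $Q_{\mathbf a}$ be the half-open cube of side $\gamma$ centered at $z+\gamma\mathbf a$. Each contains at least $(1+\beta)m$ points.

We claim that, for any $m$-sets $A_{\mathbf a+\mathbf b}$ chosen in $Q_{\mathbf a+\mathbf b}$, $\mathbf b\in\mathcal W$, fewer than $\beta m$ points of $Q_{\mathbf a}$ fail the test. Otherwise, let $A$ consist of $\lceil\beta m\rceil$ failing points. Convexity gives $T_{\mathbf a}(\bar y_A)<(1+3\xi)L$.

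For view $v$, let $g$ be the filter for $\kappa=\kappa_{v,z}$ and $t$. Put
$$\mathbf u=\sum_{\mathbf b\in\mathcal W}\gamma^Dg(\gamma\mathbf b)\,\bar y^v_{A_{\mathbf a+\mathbf b}}.$$
By Eq. (7), (D2) and Riemann sums,
$$\langle\bar y_A^v,\mathbf u\rangle/M_v\approx\langle g,\kappa\rangle,\qquad t|\mathbf u|^2/M_v\approx\|g\|_2^2+t\langle g,\kappa*g\rangle .$$
The additive errors are uniformly as small as we wish for small $\zeta,\mu$ and large $n$. Since $F$ is bounded below,
$$|\Pi_{\mathbf a}^v\bar y_A^v|^2\ge\frac{\langle\bar y_A^v,\mathbf u\rangle^2}{|\mathbf u|^2}\ge\theta^2M_v\mathcal E(\kappa,t)\ge\theta^4M_v\mathcal E(\kappa,\nu_z/\sigma^2).$$
Summing over $v$ and using (D3) gives $T_{\mathbf a}(\bar y_A)\ge(1+3\xi)L$, a contradiction.

We can therefore fill the cubes in order of increasing $\mathbf a_1$, whatever choices were made earlier. After fewer than $\beta m$ points are removed from $Q_{\mathbf 0}$, every $m$-subset of the remainder is a candidate.

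**Step 3: Landmarks are localized.** For small $\mu$, the candidates of Step 2 have $k_1(A,A)\ge a_1-\zeta$. By Eq. (7) they are landmarks, and every landmark has $k_1(A,A)\ge a_1-6\zeta$.

Let $\phi$ be a feature map of $\kappa_1$, with mean $\bar\phi_A$ over $A$. The average of $\|\phi(z_i)-\bar\phi_A\|^2$ over $A$ equals $a_1-k_1(A,A)\le6\zeta$. Let $c(A)$ be a position $z_i$, $i\in A$, attaining at most this average. Then
$$\hat\kappa(A,A')=\kappa_1(c(A)-c(A'))+O(\sqrt\zeta).$$
The average of $\|\phi(z_i)-\phi(c(A))\|^2$ is at most $12\zeta$. Hence at most $12C_0\zeta m$ points of $A$ lie farther than $R$ from $c(A)$.

**Step 4: Assignment.** At most $N/(\sqrt\zeta\,m)=o(N)$ landmarks are used. So only $O(\sqrt\zeta N)$ points are assigned to a distant center.

At termination, each cube $Q_{\mathbf 0}$ of Step 2 holds fewer than $(\beta+\sqrt\zeta)m$ unassigned points. We can cover $\Omega^-$ by $O(n/\mu)$ such cubes, and $\Omega\setminus\Omega^-$ holds $o(N)$ points. With $Z=\emptyset$, the chart has accuracy $C\sqrt\zeta$, where $C$ does not depend on $\zeta$. ∎

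### B.5 Proof of Proposition 1 for Bounded $\sigma$

Now $M\asymp L$, $\lambda=O(L^2)$ and $N=n^{1+o(1)}$. Put $\hat{\mathbf K}^v_{ij}=\langle y_i^v,y_j^v\rangle/M_v-\sigma^2\mathbf 1\{i=j\}$. A set is *$\eta$-tight* if, in every view, all its entries $\hat{\mathbf K}^v_{ij}$ are within $\eta$ of $\hat{\mathbf K}^v_{11}$. Note that $\hat{\mathbf K}^v_{11}=a_v+o_P(1)$.

Take $m$ to be a large even constant, and then take $\eta$ small. Choose $r_1\ge1$ with $\bar\kappa\le\eta$ beyond distance $r_1$. The *clusters* of a set are its connected components when points within distance $r_1$ are joined.

**Step 1: Tight sets have a dominant cluster.** We use a first-moment bound over partitions, as in multi-view matching [11]. Suppose an $m$-set has clusters of sizes $m_1\ge\dots\ge m_G$, with $G\ge2$.

Consider the event that its entries are within $2\eta$ of $a_v$ in every view. On this event, the log-likelihood ratio of the covariances $\sigma^2\mathbf I+a_v\mathbf{11}^\top$ against the true ones is at least
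$$\sum_v\frac{M_v}2\big(d_v-O_m(\eta)\big),\qquad d_v=\sum_j\log(1+m_jt_v)-\log(1+mt_v).$$
To see this, replace the true covariance by its block-diagonal part, at cost $O_m(\eta)$. Then apply $\log\det\mathbf A+\operatorname{tr}(\mathbf A^{-1}\mathbf B)\ge\log\det\mathbf B+\dim\mathbf B$ in each block. By a change of measure, the event has probability at most the exponential of minus this bound.

Concavity of $u\mapsto\log(1+ut_v)$ on $[1,m]$ gives
$$d_v\ge(G-1)\Big[\log(1+t_v)-\frac{\log m}{m-1}\Big].$$
The probability is thus at most $n^{-(1+\xi)(G-1)}$. There are at most $n^{G+o(1)}$ sets with $G$ clusters. So w.h.p. only $o(N)$ indices lie in $\eta$-tight $m$-sets with $G\ge2$, and no such set has $G>G_0:=1+2/\xi$.

For $G\le G_0$ we also have $d_v\ge\log(1+m_2t_v)-\log G_0$. This excludes $m_2>m_0$, for a constant $m_0$ independent of $m$. Taking $m>4G_0m_0$, w.h.p. every $\eta$-tight $m$-set has a *main cluster* with more than $3m/4$ points.

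**Step 2: The chart.** Choose $\gamma\le\eta$ such that $|\mathbf K^v_{ij}-a_v|\le\eta/3$ whenever $|z_i-z_j|\le5\gamma$. Choose $\eta'\le\eta$ such that $\kappa(h)\ge\kappa(0)-2\eta'$ forces $|h|\le\gamma$ for all $\kappa\in\mathcal K$. This is possible by compactness, since $\kappa(h)=\kappa(0)$ with $h\neq0$ would make $\kappa$ periodic.

The landmarks are the $\eta'$-tight $m$-sets, and $c(A)$ is any point of the main cluster. Assign each index to a landmark containing it, if there is one.

Two landmarks are *linked* if some $\eta$-tight $m$-set meets each in at least $m/2$ indices. Its main cluster then meets both of theirs, so their centers are within $3mr_1$. If at most $H_1=\lceil r_1/\gamma\rceil+1$ links join $A$ to $A'$, let $\hat\kappa(A,A')$ be the median of $\hat{\mathbf K}^1$ over $A\times A'$. Otherwise let it be $0$. All this takes time $N^{O(m)}$.

**Step 3: Accuracy.** Put $R_1=5H_1mr_1$. Call a pair $(i,j)$, possibly with $i=j$, *bad* if $|z_i-z_j|\le2R_1$ and $|\hat{\mathbf K}^v_{ij}-\mathbf K^v_{ij}|>\eta'/3$ for some $v$. Let $Z$ be the $R_1$-neighborhood of the points in bad pairs.

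The ball of radius $R_1$ about a point outside $Z$ contains no bad pair. Main clusters inside it lie within $\gamma$ of their centers. They supply more than $9/16$ of the entries of a median, so those medians are accurate to $O(\sqrt\eta)$.

If this ball also lies in $\Omega$, any $m$ sufficiently close points in it form a landmark. Landmarks there with centers within $3\gamma$ are linked: take $m/2$ indices from each main cluster, and pad with nearby points if necessary. Thus $H_1$ links span any distance up to $r_1$. This proves (C1) and (C2) with accuracy $O(\sqrt\eta)$.

A given pair is bad with probability at most $n^{-c}$. The expected number of points within $L$ of $Z$ is therefore at most $NL^{O(1)}n^{-c}=o(N)$. With Step 1, this proves (C4).

For (C3), consider $b$ pairs at mutual distances at least $1$. The covariance matrix of their points has norm bounded independently of $b$. Apply the Hanson–Wright inequality to each signed sum of their errors. It shows that all $b$ pairs are bad in a given view with probability at most $2^{b+1}e^{-cMb}$, with $c$ independent of $b$.

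For fixed $b$, only $n^{1+o(1)}$ such configurations fit in some ball of radius $2L$. For large $b$, w.h.p. none is entirely bad. Taking a maximal separated family of bad pairs gives (C3). ∎

## C Proofs of Theorems 1 and 2

### C.1 From a Chart to Distances

As in Isomap [12], we use shortest paths. Put $\tau=1/(2C_0)$ and $W(h)=(\kappa_1(h)-\tau)_+$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $\{W(h)h:h\in\mathbb R^D\}$. It is comparable to $|\cdot|$, uniformly over $\mathcal K$.

Join landmarks by edges of length $1/\hat W$, where $\hat W=\min(C_0,(\hat\kappa-\tau)_+)$. Let $\hat d_{ij}$ be $\ell$ times the graph distance from $A(i)$ to $A(j)$, or $\infty$ if either is undefined.

**Lemma 3.** For every $\delta>0$, a sufficiently accurate chart has the following property for large $n$. If $i,j$ satisfy (C4), then
$$\hat d_{ij}\ge(1-\delta)\|x_i-x_j\|-o(1).$$
If moreover $z_i,z_j\in\Omega$ are farther than $L$ from $\partial\Omega$, then
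$$\hat d_{ij}\le(1+\delta)\|x_i-x_j\|+o(1).$$

*Proof.* **Lower bound.** By (C1), finite edges have displacement $|h|\le R$. A finite edge starting outside $Z$ has $\kappa_1(h)\ge\tau/2$ and $\hat W\le W(h)+\zeta$. Its length is therefore at least $\|h\|/(1+C\zeta)$, with $C$ independent of $\zeta$.

Cut a path whenever it has moved distance $L/2$ from the previous cut. Each piece lies in a ball of radius $L$, in which $R$ unit balls cover $Z$. On reaching one of these, skip to the successor of the piece's last vertex in it, or to the end of the piece. The skipped stretches have total displacement $O(1)$, and all remaining edges start outside $Z$. Summing over the pieces gives the bound.

**Upper bound.** By Carathéodory's theorem, a vector $\mathbf e$ with $\|\mathbf e\|=1$ is a convex combination $\sum_{l\le D}\alpha_lW(h_l)h_l$ of points on a supporting hyperplane. In particular $W(h_l)\ge c$.

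Take the step $h_l$ a total of $\lfloor T\alpha_lW(h_l)\rfloor$ times by time $T$. This walk stays within $O(1)$ of $T\mathbf e$, and the sum of $1/W$ over its steps is at most $T$. It can be completed to the exact endpoint by $O(1)$ short steps. Away from $Z$ and $\partial\Omega$, round its vertices to centers using (C2). By (C1), the cost grows by a factor that tends to $1$ as $\zeta\to0$.

It remains to avoid a bounded neighborhood of $Z$. By (C3), inside any ball of radius $L/2$ this obstacle projects onto a set of bounded length on every line. Since $D\ge2$, fix a direction perpendicular to the segment between the two centers. Cut the segment at spacings of about $L/4$, at places where the perpendicular is locally free of obstacles. Translate each piece by $O(1)$ in that direction so that it avoids them too, and connect the pieces along the perpendiculars. The extra cost is $O(1)$ per piece. ∎

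Now assume the hypothesis of Theorem 1. By Eq. (5), we may discard outputs proportionally until the second condition of (D4) holds. If $\lambda>\sigma^2L^2$, we compute each $\hat d_{ij}$ from a subsample of size $\lfloor n\sigma^2L^2\rfloor$ containing $i$ and $j$. By Eq. (4), this changes $\mathcal I$ by a factor $1+o(1)$.

Chernoff bounds and $\lambda\gg L$ show that the design is w.h.p. regular on the ball of radius $r/\ell$. We permute the indices at random first, so a given index violates (C4) with probability at most $\zeta+o(1)$. For every $\delta>0$, Proposition 1 and Lemma 3 then give, with probability at least $1-\delta$ for large $n$,
$$\hat d_{ij}>\|x_i-x_j\|-\delta,\qquad\text{and}\qquad \hat d_{ij}<\|x_i-x_j\|+\delta\ \text{ if }|x_i|,|x_j|\le r.\tag{8}$$

Under the hypothesis of Theorem 2, Eq. (4) lets us apply this with margin $\epsilon/2$ and arbitrarily large fixed $r$. This proves Theorem 2. ∎

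### C.2 From Distances to Coordinates

Let $\delta\to0$ slowly. Call a configuration $(x_i')$ with a norm $\|\cdot\|'$ *admissible* if:

- the norm obeys the same uniform comparison with $|\cdot|$;
- the empirical measure is within Prokhorov distance $\delta$ of the standard Gaussian;
- Eq. (8) holds for it on all but a fraction $\sqrt\delta$ of pairs.

By Markov's inequality, the truth is admissible w.h.p. The estimator picks an admissible configuration and returns $\hat x_i=x_i'\mathbf 1\{|x_i'|\le r\}$, or zero if there is none.

Consider any two sequences of configurations admissible for the same $\hat d$. Along a subsequence, their norms converge, and their joint empirical measure converges to a coupling $\pi$ of two standard Gaussians. Let $B$ be the closed ball of radius $r$. By Eq. (8), points $(x,x')$ and $(u,u')$ in the support of $\pi$ satisfy
$$x,u\in\operatorname{int}B\ \Longrightarrow\ \|x'-u'\|'\le\|x-u\|.$$
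The same holds with the roles exchanged. By symmetry, assume that the unit ball of $\|\cdot\|'$ has no larger volume than that of $\|\cdot\|$.

Over $\operatorname{int}B$, the coupling is carried by the graph of a 1-Lipschitz map $\Psi:(B,\|\cdot\|)\to(\mathbb R^D,\|\cdot\|')$. Its derivative maps one unit ball into the other, so its Jacobian has modulus at most $1$. Thus $\Psi(B)$ has at most the volume of $B$, and at least its Gaussian measure.

A centered ball uniquely maximizes Gaussian measure at a given volume. Hence $\Psi(B)=B$ up to a null set, and $x\in B$ if and only if $x'\in B$, $\pi$-almost surely. The exchanged inequality now shows that $\Psi$ is an isometry of $B$ onto $B$.

By Mankiewicz's theorem [13], a bijective isometry between convex bodies in normed spaces is affine. An affine bijection of $B$ is orthogonal. The loss between the two truncated configurations is bounded and $\pi$-almost everywhere continuous, so it tends to zero. This proves Theorem 1. ∎

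## D Proofs of Theorems 3 and 4

We use the following form of soft covering [14].

**Lemma 4.** Let $\pi_u$ be random probability densities with $\mathbb E\pi_u=q$, and let $\varpi$ be a probability measure on the indices $u$. Suppose that the maximal correlation of $\pi_u$ and $\pi_{u'}$ has $\varpi\otimes\varpi$-average at most $\alpha$. Then, for every $\Lambda>0$,
$$\mathbb E\Big\|\int\pi_u\,d\varpi-q\Big\|_1\le\sqrt{\Lambda\alpha}+2\sup_u\mathbb E\int_{\{\pi_u>\Lambda q\}}\pi_u .$$

*Proof.* At each $y$, the variable $(\pi_u/q)\mathbf 1\{\pi_u\le\Lambda q\}$ has variance at most $\Lambda$. Its $\varpi$-average therefore has variance at most $\Lambda\alpha$. Integrate the standard deviation against $q$. The discarded part contributes at most twice its mean. ∎

### D.1 Theorem 3 When $\lambda/\sigma^2\to\infty$

Take $\pi_x=\mathcal N(f(x),\sigma^2\mathbf I)$, and let $\varpi$ be $p$ conditioned on $\Gamma_j$. For jointly Gaussian vectors, the maximal correlation equals the largest canonical correlation [16]. Here this is $\max_v|k_v(x,x')|/a_v$, so $\alpha=O(1/n)$.

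For $y\sim\pi_x$, the variable $\log(\pi_x/q)(y)$ has mean $\sum_v\frac{M_v}2\log(1+t_v)$, which is at most $(1-\epsilon/2)L$ by Eq. (4). Its variance is $\sum_vM_vt_v/(1+t_v)=O(L)$.

Apply Lemma 4 with $\Lambda=n^{1-\epsilon/4}$. The law of $y_1$ given $f$ and $U_1=j$ approaches $q$ in expected total variation, for each $j\geq1$. As $U_1$ has finitely many values,
$$I(U;Y\mid\bar U)\le N\,I(U_1;y_1\mid\bar U_1,f)=o(N).$$

### D.2 Theorem 3 When $\lambda/\sigma^2$ Is Bounded

Now $\sigma\to\infty$, and $M\lambda/\sigma^4=O(L)$ by Eq. (5). Tile $\mathbb R^D$ by equal dyadic cubes $\Delta$ whose volume in lengthscale units is $n'\asymp n^{1-\epsilon/2}$.

Fix a tile inside some $\Gamma_j$, and put $N_\Delta=Np(\Delta)$. Let $d(k)$ be the relative entropy, with respect to $q^{\otimes k}$, of $k$ observations whose latents are drawn from $p$ conditioned on $\Delta$. Steps 1 and 2 show that, uniformly in $\Delta$,
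$$d(k)=o(kL)\qquad\text{for }k=\lfloor(1+\epsilon/4)N_\Delta\rfloor.\tag{9}$$
Deducing such a bound from recovery just above the threshold is the area argument of coding theory [15]; see also [7].

Put $s=k/(n'\sigma^2)$ and $\mathcal J=\sum_v\frac{M_v}{2\sigma^2}\mathcal E(\kappa_{v,x},s)$, where $x$ is the center of $\Delta$. By Eq. (3) and monotonicity of $\mathcal E/s$, we have $\mathcal J\le\log n'$. For any small $\xi>0$, add outputs proportionally until $\mathcal J=(1+5\xi+o(1))\log n'$. This can only increase $d(k)$. In the enlarged model,
$$d(k)=\mathbb E\,\mathrm{KL}(P_{Y|X}\|q^{\otimes k})-I(X;Y).$$

**Step 1: The first term is at most $(1+o(1))k\mathcal J$.** It equals
$$\sum_v\frac{M_v}2\big[k\log(1+t_v)-\mathbb E\log\det(\mathbf I+\mathbf K^v/\sigma^2)\big]\le\sum_v\frac{M_v}2\,\mathbb E\operatorname{tr}\psi(\mathbf K^v/\sigma^2).$$
Since $0\le\psi'(u)\le u$, positive operators satisfy
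$$|\operatorname{tr}\psi(\mathbf A)-\operatorname{tr}\psi(\mathbf B)|\le\|\mathbf A-\mathbf B\|_{HS}\,(\|\mathbf A\|_{HS}+\|\mathbf B\|_{HS}).\tag{10}$$

For a feature map $\phi$ of $k_v$, the matrix $\mathbf K^v/\sigma^2$ has the same nonzero spectrum as $\mathbf C=\sigma^{-2}\sum_i\phi(x_i)\otimes\phi(x_i)$. Independence gives
$$\mathbb E\|\mathbf C-\mathbb E\mathbf C\|_{HS}^2\le ka_v^2/\sigma^4=o(n's^2).$$

Let $\mathcal T$ be convolution by $\kappa_{v,x}$, compressed to $L^2(\Delta/\ell)$. The nonzero spectrum of $\mathbb E\mathbf C$ is that of an integral operator within $o(s\sqrt{n'})$ of $s\mathcal T$ in Hilbert–Schmidt norm. This follows from Eq. (1), domination by $\bar\kappa$, and the near constancy of $p$ on $\Delta$. Also $\|s\mathcal T\|_{HS}=O(s\sqrt{n'})$.

The eigenvalues of $\mathcal T$ are $\int S_{v,x}|\hat\varphi_l|^2$ for orthonormal $\varphi_l$, and Bessel's inequality gives $\sum_l|\hat\varphi_l|^2\le n'$. Jensen's inequality then yields Berezin's bound
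$$\operatorname{tr}\psi(s\mathcal T)\le n'\int\psi(sS_{v,x})=k\,\mathcal E(\kappa_{v,x},s)/\sigma^2\asymp n's^2 .$$
Eq. (10) proves the claim.

**Step 2: $I(X;Y)\ge(1-o(1))k\log n'$.** The design is w.h.p. regular on $\Delta/\ell$, with $n'$ in place of $n$. The unit cubes containing the $k$ latents have joint entropy $k(\log n'-O(1))$.

Given the chart of Proposition 1, we can describe these cubes by specifying:

- which indices violate (C4), and their cubes;
- the cube of one point for each of the $o(k)$ landmarks in use;
- a bounded offset for every other point.

The chart fails with probability $o(1)$, so the conditional entropy is at most $(\zeta+o(1))k\log n'$. Since $\zeta$ and $\xi$ are arbitrary, Eq. (9) follows.

**Step 3: Collapse with independent tiles.** Return to the original outputs. The increment $d(k+1)-d(k)=I(y_{k+1};y_1,\dots,y_k)$ is nondecreasing by exchangeability. By Eq. (9), it is $o(L)$ for all $k\le(1+\epsilon/8)N_\Delta$.

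Consider the model with an independent copy of $f$ on each tile. Let $\mathcal H$ record the tiles and observations of indices $2,\dots,N$. Let $\pi_\Delta$ be the density of $y_1$ given $\mathcal H$ and $x_1\in\Delta$.

Condition on the tiles of indices $2,\dots,N$. Then the $\pi_\Delta$ are independent with mean $q$. W.h.p. every tile in $\bigcup_j\Gamma_j$ holds at most $(1+\epsilon/8)N_\Delta$ points, and in that case $\mathbb E\,\mathrm{KL}(\pi_\Delta\|q)=o(L)$.

Apply Lemma 4 to the tiles of $\Gamma_j$, with $\alpha=O(n^{-\epsilon/2})$ and $\Lambda=n^{\epsilon/4}$. Its last term vanishes because
$$\int_{\{\pi>\Lambda q\}}\pi\le\frac{\mathrm{KL}(\pi\|q)+1}{\log\Lambda}.$$
Since $\mathcal H$ is independent of $x_1$, the chain rule gives, in this model,
$$I(U;Y\mid\bar U)\le N\,I(U_1;y_1\mid\bar U_1,\mathcal H)=o(N).$$

**Step 4: Restoring the dependence.** Let $\mathbf H^v$ retain the entries of $\mathbf K^v$ between different tiles. The covariances $\boldsymbol\Sigma_u^v=\boldsymbol\Sigma^v-u\mathbf H^v\succeq\sigma^2\mathbf I$, $0\le u\le1$, interpolate between the two models.

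For $\Theta\in\{U,\bar U\}$, let $P_u$ be the density of $Y$ given $\Theta$, and put $\mathcal D_u(\Theta)=\mathbb E\,\mathrm{KL}(P_u\|q^{\otimes N})$. Then
$$I(U;Y\mid\bar U)=\mathcal D_u(U)-\mathcal D_u(\bar U)$$
in the model with parameter $u$.

Given $X$, a column $\mathbf y\in\mathbb R^N$ of view $v$ has a density that obeys the continuity equation with velocity $-\frac12\mathbf H^v(\boldsymbol\Sigma_u^v)^{-1}\mathbf y$. Integration by parts gives
$$\partial_u\mathcal D_u(\Theta)=-\frac12\sum_{\text{columns}}\mathbb E\Big\langle\mathbf H^v(\boldsymbol\Sigma_u^v)^{-1}\mathbf y,\ \mathbb E\Big[\frac{\mathbf y}{a_v+\sigma^2}-(\boldsymbol\Sigma_u^v)^{-1}\mathbf y\,\Big|\,Y,\Theta\Big]\Big\rangle .$$
This is justified because, for fixed $N$, all covariances lie in a compact set of positive definite matrices. The two vectors have second moments at most $\sigma^{-2}\mathbb E\|\mathbf H^v\|_F^2$ and $\sigma^{-6}\mathbb E\|\mathbf K^v\|_F^2$.

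We have $\mathbb E\|\mathbf K^v\|_F^2=O(N\lambda)$. A point lies within $|h|$ lengthscales of a tile boundary with probability $O(|h|\,n'^{-1/D})$. Since $\int|h|\bar\kappa^2<\infty$, it follows that $\mathbb E\|\mathbf H^v\|_F^2=O(N\lambda\,n'^{-1/D})$. By Cauchy–Schwarz,
$$|\partial_u\mathcal D_u(\Theta)|=O\big(M\sigma^{-4}N\lambda\,n'^{-1/(2D)}\big)=O\big(NL\,n'^{-1/(2D)}\big)=o(N).$$
The conclusion of Step 3 therefore holds in the original model. Every subsequence has a further subsequence covered by App. D.1 or App. D.2, which proves Theorem 3. ∎

### D.3 Proof of Theorem 4

We use the identity $\mathbb E|x|^2\mathbf 1\{|x|\le r\}=D\,P(\chi^2_{D+2}\le r^2)$.

For every orthogonal $O$, we have $\|P_{\hat X}X\|_F^2\ge\|X\|_F^2-\|X-\hat XO\|_F^2$. Theorem 1 with $r\uparrow r_*$ gives the lower bound.

For the upper bound, let $\varphi$ be a mean-zero step function supported on finitely many dyadic cubes with closures in $\{|x|>r_*\}$. Define $U$ from these cubes. The $U_i$ are independent given $\bar U$, so Theorem 3 and exchangeability give
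$$I(U_1,U_2;Y\mid\bar U)\le\frac{I(U;Y\mid\bar U)}{\lfloor N/2\rfloor}\to0 .$$
Since $\mathbb E[\varphi(x_1)\varphi(x_2)\mid\bar U]=0$, Pinsker's inequality and boundedness show that $\mathbb E[\varphi(x_1)\varphi(x_2)\mid Y]\to0$ in $L^2$. With $\boldsymbol\varphi=(\varphi(x_i))_i$, every estimator therefore satisfies
$$\mathbb E|P_{\hat X}\boldsymbol\varphi|^2\le\sqrt D\;\mathbb E\big\|\mathbb E[\boldsymbol\varphi\boldsymbol\varphi^\top\mid Y]\big\|_F=o(N).$$
Each coordinate of $x\mathbf 1\{|x|>r_*\}$ is an $L^2(p)$ limit of such step functions. The triangle inequality now gives
$$\mathbb E\|P_{\hat X}X\|_F^2\le N\,\mathbb E|x|^2\mathbf 1\{|x|\le r_*\}+o(N).\qquad∎$$

## E Limitation

The results are asymptotic and give no rates. They assume constant marginal variances, one stationary view, and lengthscales and signal-to-noise ratios of the same order across views. They cover Gibbs and spectral mixture views, but not the full NG-SM kernel of [1], whose variance depends on position. The estimators use exhaustive search: Algorithm 1 is not polynomial when $\sigma\to\infty$, and the exponent in Theorem 2 grows near the threshold. We do not show that gradient-based variational inference attains the boundary.
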